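# On the Price of Hidden Examination in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Bayesian ranking when clicks do not reveal which items the user examined, in the *dependent click model (DCM)*. We show that the standard last-click update makes Thompson sampling, BayesUCB, and dcmKL-UCB incur linear regret, which disproves their published guarantees. Exact inference does not repair the approach: BayesUCB can still have linear regret, and posterior sampling is #BIS-hard. We then give a polynomial-time algorithm that uses the prior as a partial order and does not know the satisfaction probabilities. For $L$ items, $K$ positions, and $n$ rounds, its leading regret term is $\tilde O(\min\{V,\sqrt V\}\sqrt{Ln/K})$, where $V$ is the sum of the satisfaction probabilities. This rate is optimal up to logarithmic factors for every satisfaction vector, and it improves as the prior narrows.

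## 1 INTRODUCTION

Offline rankers can supply priors that shorten the cold start of *online learning to rank (OLTR)*. Kveton et al. (2022) turn this idea into a simple recipe: keep a beta posterior for each item, update it when the item is known to have been examined, and rank by *Thompson sampling (TS)* or BayesUCB.

The recipe is exact when clicks determine examination, as in the cascade model. With multiple clicks they no longer do. A user who stops clicking may have left satisfied, or may have read and rejected the rest of the list. The DCM (Guo et al., 2009) is the basic model of this ambiguity. The accepted remedy is to update only the items up to the last click (Katariya et al., 2016; Kveton et al., 2022). We ask whether the recipe survives hidden examination, and what regret is attainable if it does not.

We make three contributions. First, the last-click update causes linear Bayes regret under every beta prior, even though the prior is correct (Theorem 1). In particular, Corollary 3 of Kveton et al. (2022) is false, and so is the logarithmic bound for dcmKL-UCB on which it rests.

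Second, both algorithms meet a new obstacle when they are given the exact posterior. If the satisfaction probabilities are uncertain, BayesUCB can keep an optimistic error that no click refutes (Theorem 2). Even if they are known, the sampling step of TS is as hard as approximately counting independent sets in bipartite graphs (Theorem 3).

Finally, we determine the minimax regret of the DCM for every satisfaction vector, up to logarithmic factors (Theorems 4 and 6). One efficient algorithm attains it without knowing that vector. Its bound improves with the prior (Corollary 5) and has no factor exponential in $K$.

## 2 SETTING

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

Item $i\in[L]$ has an *attraction probability* $\theta_i\in[0,1]$. The $K\le L$ positions have *satisfaction probabilities* $1\ge v_1\ge\dots\ge v_K\ge0$. In round $t\in[n]$, the agent shows a list $I_t$ of $K$ distinct items, and the user scans it from the top. An examined item $i$ is clicked with probability $\theta_i$. After a click at position $k$, the user leaves satisfied with probability $v_k$. Otherwise the scan continues. All draws are independent, and the agent sees only the clicks.

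The mean reward of list $I$ is the probability of satisfaction,
$$\mu_I=1-\prod_{k=1}^K(1-v_k\theta_{I(k)}).$$
It is maximized by the list $I_*$ of the $K$ most attractive items in descending order (Katariya et al., 2016). The regret is $R(n;\theta)=\sum_{t=1}^n\mathbb E[\mu_{I_*}-\mu_{I_t}]$. The *Bayes regret* $R(n)$ is its average over the prior $\prod_i\mathrm{Beta}(\alpha_i,\beta_i)$. We let
$$V=\sum_{k=1}^Kv_k,\qquad \nu=\min\{V,\sqrt V\},\qquad \Lambda=2\log(2nL),\qquad \phi_i=\sqrt{\theta_i}.$$

## 3 ALGORITHMS

The *last-click update* counts the items at or above the last click as observed, and counts all $K$ items when there is no click. TS and BayesUCB add these observations to the beta prior. They rank by a sample from the resulting distribution and by its $(1-\delta)$-quantile, respectively. The algorithm dcmKL-UCB ranks by a KL confidence bound computed from the same counts.

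Our algorithm, `CutRank`, maintains a strict partial order $\succ$ instead of estimates. The order confines the rank of item $i$ between
$$\mathrm{lo}(i)=1+|\{j:j\succ i\}|\quad\text{and}\quad \mathrm{hi}(i)=L-|\{j:i\succ j\}|.$$
The worst rank that a candidate for the top $p$ may have is
$$F(p)=\max\{\mathrm{hi}(i):\mathrm{lo}(i)\le p\}.$$

**Algorithm 1** `CutRank`. Start from an initial order $\succ$ and counts $N_{ij}=0$. In each round:

1. Arrange all $L$ items in any sequence consistent with $\succ$.
2. Compute *breakpoints* $c_1=1$ and $c_{r+1}=\max\{F(c_r),c_r+1\}$, stopping at $L$.
3. Cut the sequence after position $c_r$ if $F(c_r)=c_r$. Cut it after each other breakpoint independently with probability $1/2$.
4. Shuffle each resulting block uniformly and show the first $K$ items.
5. For each clicked item $i$ and each other item $j$ in its block, increment $N_{ij}$.
6. Add $i\succ j$ whenever $\sqrt{N_{ij}}-\sqrt{N_{ji}}>2\sqrt\Lambda$, unless this creates a cycle. Take the transitive closure.

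Without a prior, the initial order is empty. With a beta prior, we give item $i$ the interval
$$\sqrt{\frac{\alpha_i}{\alpha_i+\beta_i}}\pm\sqrt{\frac{\Lambda}{\alpha_i+\beta_i}},\tag{1}$$
and start with $i\succ j$ when the interval of $i$ lies strictly above that of $j$.

## 4 LAST-CLICK UPDATE

Every item above the last click was examined. However, whether an item is counted depends on its own attraction, and this biases the counts.

### 4.1 Regret Bound

**Theorem 1.** *Fix $L\ge K\ge2$ and $1>v_1>\dots>v_K>0$. Run TS, BayesUCB with $\delta=1/n$, or dcmKL-UCB, with the last-click update.*

*(a) For every fixed beta prior, $R(n)=\Omega(n)$.*

*(b) For $\alpha_i=\beta_i=\lceil4\log n\rceil$, $R(n)=\Omega(n/\sqrt{\log n})$.*

The prior in (b) meets the hypothesis of Corollary 3 of Kveton et al. (2022), with $\theta_{\mathrm{UCB}}\le3/4$. That corollary would give $R(n)=O(\sqrt n\log n)$. Their results for the document-based and cascade models are not affected by Theorem 1.

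### 4.2 Proof of Theorem 1

Constants in this proof may depend on $K$, $L$, and $v$. Label the items so that $\theta_1>\dots>\theta_L$, and let $g(\theta)=\min_{i\ne j}|\theta_i-\theta_j|$. Any list other than $I_*$ gains at least $c\,g(\theta)$ from one swap or one replacement.

Suppose that $I_*$ is shown. Item 1 is always counted and is clicked with probability $\theta_1$. Item 2 is examined with probability $E=1-v_1\theta_1$. It is examined but not counted exactly when the user clicks item 1, continues, and clicks nothing else. This has probability
$$w=\theta_1(1-v_1)\prod_{k=2}^K(1-\theta_k).$$
So the ratio of its expected clicks to its expected observations is $\tilde\theta_2=E\theta_2/(E-w)$.

At $\theta_1=\dots=\theta_K=1/2$, we have $\tilde\theta_2>\theta_1$. By continuity, there are $\rho\in(0,1/4)$ and $\gamma>0$ such that $\tilde\theta_2\ge\theta_1+5\gamma$ on the set $\Theta$ of vectors whose $K$ largest entries are within $\rho$ of $1/2$.

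Fix $\theta\in\Theta$, and let $N$ be the number of rounds with $I_t\ne I_*$. For $t>n/2$, let $B_t$ be the event that

- at most $\kappa n$ earlier rounds had a list other than $I_*$, and
- the click and observation counts of items 1 and 2, summed over the earlier rounds with list $I_*$, are within $n^{2/3}$ of the sums of their conditional means.

By Azuma's inequality, the second condition fails with probability $o(1)$.

Take a small constant $\kappa\le1/2$. On $B_t$ and for large $n$, both items have $\Omega(n)$ observations, and their empirical means are within $\gamma$ of $\theta_1$ and $\tilde\theta_2$. The prior pseudo-counts are $o(n)$. Hence, in all three algorithms, both scores are within $\gamma$ of the empirical means with conditional probability $1-o(1)$. Item 2 then outranks item 1, and $I_t\ne I_*$. It follows that
$$\mathbb E[N]\ge\tfrac n2\big(\mathbb P(N\le\kappa n)-o(1)\big).$$
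We also have $\mathbb E[N]\ge\kappa n\,\mathbb P(N>\kappa n)$. Thus $\mathbb E[N]\ge\kappa n/3$ and $R(n;\theta)\ge c\,n\,g(\theta)$ for large $n$, uniformly over $\Theta$.

Claim (a) follows because $\Theta$ has positive prior probability. In (b), the vector $\sqrt{\log n}\,(\theta_i-1/2)_{i\in[L]}$ converges in law to independent nondegenerate Gaussians. So $\theta\in\Theta$ and $g(\theta)\ge c/\sqrt{\log n}$ with probability at least $1/2$ for large $n$. ∎

## 5 EXACT POSTERIOR

Updating only up to the first click removes the bias, but observes position $K$ with a probability that can be exponentially small in $K$. The other natural repair is to use the exact posterior.

### 5.1 Lower Bounds

**Theorem 2.** *Let $K=2$, $L=3$, and $v_2=1/4$. Let $v_1$ be uniform on $\{1/4,3/4\}$ and independent of $\theta$. For every $n$ and $\delta\in(0,1/100]$, there is a beta prior under which BayesUCB, using quantiles of the exact posterior, has Bayes regret at least $n/2000$.*

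The proof uses a top item that is almost always clicked. The underlying ambiguity also appears with moderate attractions. Fix the list $(1,\dots,K)$, let $S_k=\prod_{j<k}(1-\theta_j)$, and for $0<\kappa<S_{K+1}$ set
$$\theta'_k=\frac{\theta_kS_k}{S_k-\kappa},\qquad 1-v'_k=(1-v_k)\frac{S_{k+1}-\kappa}{S_{k+1}}.$$
Under both $(\theta,v)$ and $(\theta',v')$, a click at position $a$ is next followed by one at position $j>a$ with probability $(1-v_a)\theta_jS_j/S_{a+1}$. The laws of the first click differ by at most $\kappa$ in total variation. Take $\theta\equiv1/2$, $v'\equiv1/2$, and $\kappa=2^{-K-1}$. Then this list needs $\Omega(2^K)$ rounds to distinguish $\theta_K=1/2$ from $\theta'_K=2/3$.

For TS we prove a computational obstacle. Let #BIS be the problem of counting independent sets in a bipartite graph. No fully polynomial randomized approximation scheme (FPRAS) is known for it, and it is complete for a large class of approximate counting problems (Dyer et al., 2004).

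**Theorem 3.** *Let $K=3$, let $v\equiv1/2$ be known, and let the prior be uniform. Suppose that an algorithm takes any click log and any $\varepsilon>0$, and samples from the posterior of $(\mathbb 1\{\theta_i<3/4\})_{i\in[L]}$ within total variation $\varepsilon$, in time polynomial in the log size and $1/\varepsilon$. Then #BIS has an FPRAS.*

This is a worst-case statement about logs. It does not say that typical logs are hard.

### 5.2 Proof of Theorem 2

First let $\theta_1=1$ and $\theta_3=1/2$ be deterministic, and let $\theta_2$ be uniform. Let $H_t$ be the history when list $(1,2)$ is always shown. Its law depends only on $\pi=(1-v_1)\theta_2$.

Let $A=\{3/16\le\pi\le1/4\}$. On this range, $\pi$ has density $4$ given $v_1=3/4$, and density $4/3$ given $v_1=1/4$. In the first case $\theta_2\ge3/4$. Therefore
$$\mathbb P(\theta_2\ge3/4\mid H_t)\ge\tfrac34\,\mathbb P(A\mid H_t).$$
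As long as $\mathbb P(A\mid H_t)>2\delta$, the quantile of item 2 lies in $[3/4,1)$, and BayesUCB shows $(1,2)$. By stopping at the first violation,
$$\mathbb P\big(A\text{ holds and }\mathbb P(A\mid H_t)\le2\delta\text{ for some }t\le n\big)\le2\delta.$$

The event $A\cap\{v_1=1/4\}$ has probability $1/24$. On it $\theta_2\le1/3$, so list $(1,2)$ loses at least $\frac34\cdot\frac14\cdot\frac16=\frac1{32}$ to list $(1,3)$. The Bayes regret is thus at least $(\frac1{24}-\frac1{50})\frac n{32}>\frac n{1500}$.

Now give items 1 and 3 the priors $\mathrm{Beta}(M,1)$ and $\mathrm{Beta}(M,M)$, and let $M\to\infty$. On each of the finitely many histories above, the probability of the history converges and the posterior converges weakly. The quantiles converge too, because each limiting marginal is a point mass or has a positive density on $(0,1)$. So BayesUCB makes the same choices for large $M$, and the claim follows. ∎

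### 5.3 Proof of Theorem 3

**Available factors.** Write $x_i=1-\theta_i$, and reserve two dummy items $a$ and $a'$. Up to constants and factors that involve only the dummies, the likelihood of a session is

- $1+x_ix_j$ for list $(a,i,j)$ with a single click on $a$,
- $1-x_i$ for list $(i,a,a')$ with three clicks,
- $x_i$ for list $(i,a,a')$ with no click.

So any product of such factors is a posterior density. We can also obtain $1+\rho x_i$ for $\rho=k/M$ and $0<k<M$. To do so, give a fresh variable $z$ the factor $z^{k-1}(1-z)^{M-k-1}(1+x_iz)$ and integrate it out.

**A binary gadget.** Let
$$s=\max_{0<t<1}\frac{\log(1+t^2)}{-2\log(1-t)}\in(0,1/2),$$
attained at $t=u$, and let $f(x,y)=\log(1+xy)+s\log((1-x)(1-y))$.

The function $f(t,t)$ is nonpositive and vanishes at $0$ and $u$. Its derivative has the sign of $-(1+s)t^2+t-s$. Hence this quadratic has two distinct roots, the larger one is $u$, and $u>1/3$. For $t=\sqrt{xy}$, the identity $(1-x)(1-y)=(1-t)^2-(\sqrt x-\sqrt y)^2$ gives
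$$f(x,y)\le f(t,t)-s(\sqrt x-\sqrt y)^2\le-c\,d(x,y)^2,$$
where $d$ is the distance to the nearer of the two *modes* $(0,0)$ and $(u,u)$.

A gadget is a pair of variables with weight
$$(1+xy)^M((1-x)(1-y))^B,$$
where $B$ is an integer in $[sM,sM+2]$. The ball of radius $M^{-1/3}$ around each mode has mass between $cM^{-2}$ and $1$, since $f$ is Lipschitz near the modes. The mass outside the two balls is at most $e^{-cM^{1/3}}$. The *state* of the gadget is $\mathbb 1\{x>1/4\}$. Its odds can be computed in time polynomial in $M$ by integrating a polynomial. The numbers $s$ and $u$ can be computed to any inverse-polynomial accuracy by grid search.

**Reduction.** Take a bipartite graph with $N$ vertices, and write each edge as $(i,j)$ with $i$ on the left. Its independent sets correspond to the vectors $\xi\in\{0,1\}^N$ with $\xi_i\le\xi_j$ on all edges, after complementing the right side. Choose $r=O(N+\log(1/\varepsilon))$ with $Q=(1+u^2)^r\ge2^N/\varepsilon$. The distribution proportional to
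$$\prod_{(i,j)}Q^{\xi_i\xi_j-\xi_i}\tag{2}$$
penalizes each violated edge by $1/Q$. So it is within $\varepsilon$ of uniform on independent sets.

Create one gadget $(x_i,y_i)$ per vertex, and add the factor $(1+x_ix_j)^r$ for each edge. Evaluated at the modes, a factor $1-x_i$ multiplies the odds of gadget $i$ by $1-u$, and a factor $1+\rho x_i$ multiplies them by $1+\rho u$. With $O(rN+\log M)$ such factors, set these odds to $Q^{-\deg i}$ on the left and to $1$ on the right, up to a factor $1+O(1/M)$.

In total, we added $T=O(rN^2+N\log M)$ factors to the gadgets. Each is at most $2$ everywhere. On the balls, each is at least $c$ and is within a factor $1+O(M^{-1/3})$ of its value at the modes. Choose $M$ polynomial in $N/\varepsilon$ so that $TM^{-1/3}$ is a sufficiently small multiple of $\varepsilon$.

The posterior probability that some gadget lies outside its balls is then at most $C^TNM^2e^{-cM^{1/3}}\le\varepsilon$. Given that none does, the law of the states is within a factor $1+O(\varepsilon)$ of (2). The log has polynomial size, so the assumed algorithm samples independent sets almost uniformly in polynomial time. By self-reducibility, this yields an FPRAS (Jerrum et al., 1986). ∎

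## 6 OPTIMAL REGRET

Section 5 shows that attraction probabilities can be hard to estimate. They remain easy to compare, and comparisons suffice for the optimal rate.

### 6.1 Regret Bounds

We call an order *correct* if $i\succ j$ implies $\theta_i>\theta_j$. It has *width* $\sigma$ if $|\phi_i-\phi_j|\le\sigma$ for all incomparable $i$ and $j$. The empty order is always correct and has width $1$. Let $\theta_{\max}=\max_i\theta_i$.

**Theorem 4.** *For any $v$ and $\theta$, if the initial order is correct and has width $\sigma$, then the regret of* `CutRank` *satisfies*
$$R(n;\theta)\le C+C\min\left\{\nu\sigma n,\ \ \Lambda\sqrt{v_1Ln},\ \ \frac{\nu\sqrt{\Lambda Ln/K}+L\Lambda^5}{1-v_1\theta_{\max}}\right\}.$$

**Corollary 5.** *Let $\alpha_i+\beta_i\ge m$ for all $i$. Let $\bar\theta$ be the square of the largest endpoint in (1), capped at $1$. Then the Bayes regret of* `CutRank` *obeys the bound in Theorem 4, with $\sigma=4\sqrt{\Lambda/m}$ and with $\bar\theta$ in place of $\theta_{\max}$. If $v_1\bar\theta$ is bounded away from $1$, then*
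$$R(n)=\tilde O\left(\frac{\nu n}{\sqrt{m+nK/L}}+L\right).$$

*Proof.* By Lemma 8 (Appendix A), every $\phi_i$ lies in its interval (1), except on an event of probability at most $1/n$. The initial order is then correct and has the stated width. ∎

**Theorem 6.** *Let $L\ge16K$, $n\ge L$, and $\sigma\in(0,1]$. For every $v$ and every algorithm, even one that knows $v$ and observes all $K$ attractions, there is $\theta\in[0,1/2]^L$ with $\max_{i,j}|\phi_i-\phi_j|\le\sigma$ such that*
$$R(n;\theta)\ge\frac{c\,\nu}{1+\log K}\min\left\{\sigma n,\sqrt{Ln/K}\right\}.$$

Thus, for $L\ge16K$ and $n\ge KL/\nu^2$, the minimax regret over $[0,1/2]^L$ is $\tilde\Theta(\nu\sqrt{Ln/K})$. Hiding both the examinations and $v$ costs only logarithmic factors.

The rate is also better than the one previously claimed. In Kveton et al. (2022), $\sqrt{Ln}$ is multiplied by $(1-\theta_{\mathrm{UCB}})^{1-K}\sum_k(v_k-v_{k+1})\sqrt k$, where $v_{K+1}=0$. Our factor $\nu/\sqrt K$ never exceeds the sum alone. It is $\sqrt K$ times smaller at both $v=(1,\dots,1)$ and $v=(1,0,\dots,0)$.

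### 6.2 Proof of Theorem 4

The difficulty is that a block may reach down to items that are rarely examined. The random cuts control this. A block crosses $r$ breakpoints with probability about $2^{-r}$, and we show that the resulting error grows only as $2^{r/2}$.

Label the items so that $\theta_1\ge\dots\ge\theta_L$. Define
$$b_p=1-v_p\theta_p,\qquad e_p=\prod_{k<p}b_k\quad(p\le K),\qquad e_p=0\quad(p>K),\qquad M_p=\sum_{q\ge p}e_q.$$
The sorted list is optimal for the first $p-1$ positions. So under any list, position $p$ is examined with probability at least $e_p$.

**Step 1: Comparisons.** Suppose that items $i$ and $j$ share a block. Condition on everything about the shuffled sequence except which of them takes which of their positions $k<l$. Let $E$ be the examination probability of position $k$, with $E=0$ if $k>K$. Let $W=E\prod_{k<p<l}(1-v_p\theta_{I(p)})$, with $W=0$ if $l>K$. Then item $i$ is clicked with probability
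$$\tfrac12\theta_i(E+W)-\tfrac12Wv_k\theta_i\theta_j.\tag{3}$$
The last term is symmetric in $i$ and $j$.

We have $E\ge e_k$ and $W\ge e_l$. So for a block that starts at position $a$, the mean of $(E+W)/2$ over the shuffle is at least the average of $e_p$ over the block. Since $e_p$ is nonincreasing, this average is at least $M_a/L$.

Let $G_{ij}$ be the sum, over rounds before $t$, of the expectation of $\mathbb 1\{i,j\text{ share a block}\}(E+W)/2$ given the past. Let $A_{ij}$ be the sum of the conditional means of the increments of $N_{ij}$. By (3),
$$A_{ij}-A_{ji}=(\theta_i-\theta_j)G_{ij},\qquad A_{ij}\le\theta_iG_{ij}.$$
Hence $\sqrt{A_{ij}}-\sqrt{A_{ji}}\ge(\phi_i-\phi_j)\sqrt{G_{ij}}$ for $i<j$.

By Lemma 7 (Appendix A), $|\sqrt{N_{ij}}-\sqrt{A_{ij}}|\le\sqrt\Lambda$ for all pairs and rounds, except with probability $1/n$. The exception contributes at most $1$ to the regret. From now on, fix a round $t$ and a history on which these inequalities have held so far. Then the order is correct, and every incomparable pair satisfies
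$$|\phi_i-\phi_j|\le\min\left\{\sigma,\ 4\sqrt{\Lambda/G_{ij}}\right\}.\tag{4}$$

**Step 2: Nearby pairs are compared often.** Let $F_s$ be the function $F$ in round $s$, and let $F_s^r$ be its $r$-th iterate. We use three facts.

- In any sequence consistent with the order, the position of $i$ lies in $[\mathrm{lo}(i),\mathrm{hi}(i)]$. In particular, $\mathrm{lo}(i)\le i\le\mathrm{hi}(i)$ and $F_s(p)\ge p$.
- $F_s(p)$ is nondecreasing in $p$ and nonincreasing in $s$.
- If $i$ and $j$ are incomparable, then $\mathrm{lo}(j)\le\mathrm{hi}(i)$. Indeed, the items above $j$ and the items below $i$ form disjoint sets, and neither contains $i$.

Fix $p\le K$ and $r\ge1$. Let $i,j\le F_t^r(p)$ be incomparable in round $t$. They were also incomparable in any round $s<t$. Let $x<y$ be their positions in that round before shuffling.

Both items have $\mathrm{lo}\le F_s^r(p)$, so $y\le F_s^{r+1}(p)$. The third fact gives $y\le F_s^2(x)$. With $z=\min\{x,p\}$, we conclude that $y\le F_s^{r+1}(z)$.

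Therefore $[z,y-1]$ contains no fixed point of $F_s$. It also contains at most $r+1$ breakpoints, because each breakpoint is at least the image of the previous one. With probability at least $2^{-r-1}$, none of them is cut. Then $i$ and $j$ share a block that starts at or above position $p$.

By Step 1, $G_{ij}\ge(t-1)2^{-r-1}M_p/L$. Now (4) gives
$$|\phi_i-\phi_j|\le\min\{\sigma,2^{r/2}\varepsilon_p\},\qquad \varepsilon_p=\sqrt{\frac{32\Lambda L}{(t-1)M_p}}.\tag{5}$$

**Step 3: Error at each position.** Write $F=F_t$. Let $q=F^r(p)$ with $r\ge0$, and let $q'=F(q)$. Some item $i$ has $\mathrm{lo}(i)\le q$ and $\mathrm{hi}(i)=q'$. By counting, there are $j\le q$ with $j\not\succ i$, and $j'\ge q'$ with $i\not\succ j'$. Thus
$$\phi_q-\phi_{q'}\le(\phi_j-\phi_i)+(\phi_i-\phi_{j'}).$$
Since the order is correct, each positive term on the right involves an incomparable pair. We have $j,i\le q'$. If $i$ and $j'$ are incomparable, the third fact gives $j'\le F(q')$. So (5) applies with $r+2$ in place of $r$. Summing over the iterates yields
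$$\phi_p-\phi_{F^r(p)}\le\min\{2r\sigma,\ 10\cdot2^{r/2}\varepsilon_p\}.\tag{6}$$

The first breakpoint at or after $p$ is at most $F(p)$. Let $J$ be the number of consecutive uncut breakpoints starting from it, so that $\mathbb P(J\ge r)\le2^{-r}$. An uncut breakpoint is followed by its image under $F$. Hence the block of position $p$ ends by position $F^{J+1}(p)$, and all its items have labels at most $F^{J+2}(p)$.

Let $d_p=(\phi_p-\phi_{I_t(p)})^+$. By (6),
$$d_p\le\min\{1,\ 2(J+2)\sigma,\ 20\cdot2^{J/2}\varepsilon_p\}.$$
Taking expectations given the history, we get
$$\mathbb E_t[d_p]\le C\min\{\sigma,\varepsilon_p\},\qquad \mathbb E_t[d_p^2]\le\sum_{r\ge0}\min\{2^{-r},400\varepsilon_p^2\}\le C\Lambda\varepsilon_p^2,\tag{7}$$
where the last step uses $\varepsilon_p^2\ge1/n$.

**Step 4: The first two bounds.** Let $\Delta_p=v_p(\theta_p-\theta_{I_t(p)})^+\le2v_p\phi_pd_p$. Let $K'$ be the last position with $e_{K'}\ge1/n$. All sums and products below are over positions up to $K'$. With $D=\prod_pb_p$ and $h=\sum_pv_p\theta_p$, we have
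$$D\le e^{-h},\quad h\le1+\log n,\quad\sum_pe_pv_p\theta_p\le1,\quad\sum_p\frac{e_p}{M_p}\le1+\log(Kn).\tag{8}$$
The last inequality follows from $e_p/M_p\le\log(M_p/M_{p+1})$ for $p<K'$.

If $K'<K$, then $D<1/n$. So in all cases, the regret in round $t$ is at most $1/n+X$, where
$$X=\prod_p(b_p+\Delta_p)-D=\sum_pe_p\Delta_p\prod_{q>p}(b_q+\Delta_q).\tag{9}$$
Since $b_q+\Delta_q\le1$, we have $X\le\sum_pe_p\Delta_p$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_pe_pv_p\phi_p\le\nu,\qquad\sum_p\frac{e_pv_p\phi_p}{\sqrt{M_p}}\le C\sqrt{v_1\Lambda}.$$
Together with (7), this gives $\mathbb E_t[X]\le C\min\{\nu\sigma,\Lambda\sqrt{v_1L/(t-1)}\}$. Summing over $t\ge2$ proves the first two bounds.

**Step 5: The third bound.** Apply the telescoping in (9) again, to the inner product. Since $b_p\ge b_1$, and $e_q\le\sqrt{e_pe_q}$ for $q>p$,
$$b_1X\le D\sum_p\Delta_p+\Big(\sum_p\sqrt{e_p}\,\Delta_p\Big)^2.\tag{10}$$

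If $K'<K$, the first term is at most $h/n$. Otherwise $M_p\ge(K-p+1)D$. The sequence $v_p\phi_p$ is nonincreasing, so Chebyshev's sum inequality gives
$$D\sum_p\frac{v_p\phi_p}{\sqrt{M_p}}\le\sqrt D\sum_p\frac{v_p\phi_p}{\sqrt{K-p+1}}\le2\sqrt{\frac DK}\sum_pv_p\phi_p\le\frac{2\nu}{\sqrt K}.$$
The last step uses $\sum_pv_p\phi_p\le\min\{V,\sqrt{Vh}\}$ and $he^{-h}\le1$. By (7), the first term in (10) then has expectation at most $C\nu\sqrt{\Lambda L/(K(t-1))}$.

By Minkowski's inequality, (7), and (8), the second term has expectation at most
$$\frac{C\Lambda^2L}{t-1}\Big(\sum_pv_p\phi_p\sqrt{e_p/M_p}\Big)^2\le\frac{C\Lambda^2L}{t-1}\,h\sum_p\frac{e_p}{M_p}\le\frac{C\Lambda^4L}{t-1}.$$
Summing over $t\ge2$ and dividing by $b_1=1-v_1\theta_{\max}$ completes the proof. ∎

### 6.3 Proof of Theorem 6

Let $k$ maximize $kv_k$, so that $kv_k\ge V/(1+\log K)$. Set
$$p=\frac1{4\max\{1,V\}},\qquad\Delta=\sqrt p\,\min\left\{\sigma,\frac1{12}\sqrt{\frac L{nK}}\right\}\le p.$$
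Make each item *good* independently with probability $k/L$. Good items have attraction $p+\Delta$, and the others have attraction $p$. Every such $\theta$ meets the conditions of the theorem.

Let $Z$ be the number of good items, and let $U_t$ be the number shown in round $t$. Upgrading the item at position $j$ from $p$ to $p+\Delta$ raises the reward by at least $v_j\Delta(1-2pV)\ge v_j\Delta/2$. The best list with $U_t$ good items has them on top. Hence
$$\mu_{I_*}-\mu_{I_t}\ge\tfrac12v_k\Delta\,(\min\{Z,k\}-U_t).$$
A binomial variable with integer mean $k$ has median $k$, so $\mathbb E[\min\{Z,k\}]\ge k/2$.

Let $T_i$ be the number of rounds in which item $i$ is shown, and let $\tau_i=\mathbb E[T_i\mid i\text{ is not good}]$. Then $\sum_i\tau_i\le2nK$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p+\Delta)\le2\Delta^2/p$. So the chain rule and Pinsker's inequality give
$$\mathbb E[T_i\mid i\text{ is good}]\le\tau_i+n\Delta\sqrt{\tau_i/p}.$$
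Summing over the items,
$$\frac1n\sum_{t=1}^n\mathbb E[U_t]\le k\left(\frac{2K}L+\Delta\sqrt{\frac{2nK}{pL}}\right)\le\frac k4.$$
The average regret is thus at least $nkv_k\Delta/8$. The claim follows from $V\sqrt p=\nu/2$. ∎

## 7 RELATED WORK

Table 1 compares the closest bounds.

| Model | Work | Regret | Remark |
|---|---|---|---|
| DCM | Katariya et al. (2016) | $O(\log n)$ per instance | Contradicted by the proof of Theorem 1 |
| DCM | Kveton et al. (2022) | $\tilde O(\sqrt n)$, exponential in $K$ | Contradicted by Theorem 1 |
| Cascade | Vial et al. (2022) | $\tilde\Theta(\sqrt{Ln})$ | The case $v\equiv1$ |
| General | Lattimore et al. (2018) | $O(\sqrt{K^3Ln\log n})$ | Reward is the number of clicks |
| DCM | Theorems 4 and 6 | $\tilde\Theta(\nu\sqrt{Ln/K})$ | Every $v$, unknown to the agent |

Table 1: Leading terms of related regret bounds.

The last-click estimator comes from Guo et al. (2009), and the offline literature treats it as a simplification (Chuklin et al., 2015). Katariya et al. (2016) brought it to OLTR. It still serves as a baseline (Yasuda et al., 2026), and DCM bandits continue to be extended (Wang et al., 2026). We know of no earlier proof that it causes linear regret. Azizi et al. (2023) study misspecified priors in OLTR, whereas the priors in Theorems 1 and 2 are correct.

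Comparing items by shuffling blocks is due to Zoghi et al. (2017) and Lattimore et al. (2018). `CutRank` takes its pairwise tests and partial order from the latter's TopRank. That analysis assumes that the sorted list maximizes clicks, which can fail in the DCM. For $v=(1,0,0)$ and $\theta=(0.3,0.2,0.1)$, the reversed list gets more clicks. Our breakpoints, and the analysis in Steps 2 to 5, are new to our knowledge. Geometrically distributed radii are a classical tool in graph decomposition (Linial and Saks, 1993).

The rate $\sqrt{Ln/K}$ at $v=(1,0,\dots,0)$ parallels prediction with limited advice (Seldin et al., 2014). The proof of Theorem 6 follows the change-of-measure argument of Auer et al. (2002). The encoding (2) follows Goldberg and Jerrum (2007), who proved #BIS-hardness for the ferromagnetic Ising model with local fields. Our part is to realize it by a click log under a uniform prior.

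## 8 CONCLUSIONS

Hidden examination breaks the usual Bayesian approach to OLTR. The last-click update has linear regret, exact posterior quantiles can fail as well, and exact sampling is hard in the worst case. Yet the learning problem itself is barely harder than with observed examination. A partial order, initialized by the prior and refined by shuffling, attains the minimax rate for every satisfaction vector.

Several questions remain. We do not know whether the posterior is tractable on the logs that TS typically generates. Corollary 5 depends on the smallest pseudo-count, and need not be tight for a particular prior. Finally, we have not optimized the logarithmic factors or evaluated `CutRank` empirically.

## A TECHNICAL LEMMAS

Both lemmas are standard Chernoff bounds, restated on the square-root scale. They use
$$k\log(k/a)+a-k\ge(\sqrt a-\sqrt k)^2\qquad(k\ge0,\ a>0),\tag{11}$$
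which follows from $\log x\le x-1$ at $x=\sqrt{a/k}$.

**Lemma 7.** *Let $N_t$ be the partial sums of adapted Bernoulli variables, and let $A_t$ be the partial sums of their conditional means. Then $|\sqrt{N_t}-\sqrt{A_t}|\le\sqrt\Lambda$ for all $t\le n$, except with probability $2(n+1)e^{-\Lambda}$.*

*Proof.* For every $\lambda$, the process $\exp(\lambda N_t-(e^\lambda-1)A_t)$ is a nonnegative supermartingale. Fix $k\in\{0,\dots,n\}$, and let $a=(\sqrt k+\sqrt\Lambda)^2$ and $e^\lambda=k/a$, taking a limit when $k=0$.

If $N_t=k$ and $A_t\ge a$ for some $t$, then the supermartingale reaches $e^\Lambda$ by (11). By Ville's inequality, this has probability at most $e^{-\Lambda}$. For $k>\Lambda$, the same argument with $a=(\sqrt k-\sqrt\Lambda)^2$ covers the event that $N_t=k$ and $A_t\le a$. A union bound over $k$ finishes the proof. ∎

**Lemma 8.** *Let $X\sim\mathrm{Beta}(\alpha,\beta)$ have mean $\mu$. Then $|\sqrt X-\sqrt\mu|\le\sqrt{\Lambda/(\alpha+\beta)}$, except with probability $2e^{-\Lambda}$.*

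*Proof.* Write $X=\Gamma_\alpha/(\Gamma_\alpha+\Gamma_\beta)$ for independent gamma variables. For $\mu<x<1$ and $\lambda=(x-\mu)/(x(1-x))$,
$$\mathbb P(X\ge x)\le\mathbb E\big[e^{\lambda((1-x)\Gamma_\alpha-x\Gamma_\beta)}\big]=\Big(\frac x\mu\Big)^\alpha\Big(\frac{1-x}{1-\mu}\Big)^\beta=e^{-(\alpha+\beta)\,\mathrm{kl}(\mu,x)}.$$
The lower tail is symmetric, and (11) gives $\mathrm{kl}(\mu,x)\ge(\sqrt\mu-\sqrt x)^2$. ∎
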